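\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,empheq,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\E{{\mathcal E}}
\def\U{{\mathcal U}}
\def\X{{\mathcal X}}
\def\reals{{\mathbb R}}
\def\Reg{\mathrm{Reg}}
\def\tr{\operatorname{tr}}

\title{Optimal Planning Regret for Iterative Learning Control\\ against Low-Rank Families of Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study iterative learning control over $N$ rollouts of horizon $T$, with adversarial disturbances and convex costs. Agarwal, Hazan, Majumdar and Singh (2021) obtain average regret $\tilde O(1/\sqrt N+1/\sqrt T)$ against a single open-loop plan combined with one stationary feedback policy per rollout. We give a deterministic polynomial-time algorithm with regret $O(\sqrt{k/N}+\sqrt{k/T})$ against every rank-$k$ family of rollout- and time-dependent plans and feedback policies, for all $k\ge1$ at once. Rank one already contains the earlier benchmark. The bound needs no smoothness and has no logarithmic factors. We match it with a lower bound, up to an absolute constant. We also prove faster rates for small optimal cost and for strongly convex costs.
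\end{abstract}

\section{Introduction}

A robot arm that moves parcels repeats one task many times, and can use each attempt to improve the next. Yet the attempts differ. The parcel may be heavy or light, and the conveyor may vibrate with a different phase each time. No single plan suits every attempt, although a few plans, suitably mixed, may suit them all. We ask whether a controller can do as well as the best such mixtures when it is told neither the plans, nor the weights, nor their number.

In rollout $i\in[N]$ the state evolves for $T$ steps as
\begin{equation}\label{eq:dyn}
x^i_{t+1}=A^i_tx^i_t+B^i_ta^i_t+w^i_t ,
\end{equation}
where $a^i_t$ is the action and $w^i_t$ is an arbitrary bounded disturbance. Let $J_i$ be the average cost of this rollout. Agarwal, Hazan, Majumdar and Singh \cite{AHMS} introduced \emph{planning regret}. Their comparator plays $u_t+\sum_rM^i_rw^i_{t-r}$, so its plan may depend only on time and its feedback only on the rollout. For smooth convex costs, their main theorem bounds the average regret by $\tilde O(1/\sqrt N+1/\sqrt T)$, with a factor $\log^2T$ in the second term. They leave lower bounds and partial observation open.

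We let both the plan and the feedback depend on both indices. Let $\Pi_0$ be the class of \cite{AHMS}. For $k\geq1$, let $\Pi_k$ consist of the arrays of policy parameters of rank at most $k$ (Definition~\ref{def:rank}).
\begin{empheq}[box=\fbox]{gather*}
\textbf{Rank-$k$ Planning Regret}\\
\frac1N\sum_{i=1}^NJ_i(\A)-\inf_{\Theta\in\Pi_k}\frac1N\sum_{i=1}^NJ_i(\Theta)
\end{empheq}
These classes increase with $k$, and $\Pi_{\min\{N,T\}}$ contains every admissible choice of plans and feedback. Our results are as follows, with system parameters suppressed.
\begin{center}
\begin{tabular}{llll}
\toprule
Costs&Comparator&Average regret&\\
\midrule
convex, smooth&$\Pi_0$&$\tilde O(1/\sqrt N+1/\sqrt T)$&\cite{AHMS}\\
convex&$\Pi_0$&$\Theta(1/\sqrt N+1/\sqrt T)$&Theorems \ref{thm:main}, \ref{thm:lower}\\
convex&$\Pi_k$&$\Theta(\sqrt{k/N}+\sqrt{k/T})$&Theorems \ref{thm:main}, \ref{thm:lower}\\
convex, smooth, nonnegative&$\Pi_k$, zero cost&$O(k/N+k/T)$&Theorem \ref{thm:main}\\
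strongly convex in the action&$\Pi_0$&$\Theta(\frac{\log N}N+\frac{\log T}T)$&Theorem \ref{thm:fast}\\
\bottomrule
\end{tabular}
\end{center}
One algorithm attains rows two to four. Rows two and three are also tight in the stability margin, the dimension and the memory length. In particular, vanishing regret is possible exactly when $k=o(\min\{N,T\})$. For linear-quadratic tracking with low-rank disturbances, the algorithm competes even with the clairvoyant optimal controller (Corollary~\ref{cor:clair}).

\paragraph{Paper structure.}
Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:main} states the algorithm and the theorems. Section~\ref{sec:analysis} analyzes an abstract online game and outlines the reduction to it. The Appendix compares the policy classes and contains the remaining proofs.

\subsection{Related Work}

\paragraph{Online Control.}
Disturbance-action policies come from \cite{ABHKS}, which builds on online learning with memory \cite{AHM}. Tight bounds for learning with memory appear in \cite{KDK}. Our lower bound uses their device of holding a random sign fixed over a block. We linearize the cost along the played trajectory, as \cite{AHMS} do. The interpretation of the resulting gradients as delayed feedback is developed in \cite{AIEC}, and gradient-adaptive control in \cite{MI}. Dynamic regret bounds \cite{ZYWZ,AIEC} charge for the path length of the comparator. That length can be of order $NT$ already in $\Pi_0$, so they do not give vanishing planning regret.

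\paragraph{Iterative Learning Control and Meta-Learning.}
The closest work is \cite{AHMS}, and we know of no later improvement of its theorem. Other episodic results treat model mismatch \cite{BISL}, compete with one neural policy across episodes \cite{CMLH}, or learn an initialization for a within-episode controller \cite{MKK}. For problems without dynamics, \cite{DSCP} learn a representation shared across online tasks.

\paragraph{Online Matrix Prediction.}
Predicting matrix entries through a semidefinite relaxation is due to Hazan, Kale and Shalev-Shwartz \cite{HKS}. Christiano \cite{Chr} removed their logarithm with a log-determinant regularizer; see also \cite{ACLR}. That regularizer is the main idea we borrow. Bounded rank-$k$ matrices have factorization norm $O(\sqrt k)$ \cite{LMSS}. Thus, for scalar actions with no dynamics and no feedback, our worst-case bound at a fixed rank is essentially known. For control we need two further ingredients. One is a dimension-free factorization of vector-valued arrays that are sums of two kinds of low-rank terms. The other is an asymmetric block form of the regularizer, under which the memory of the system inflates only the $1/\sqrt T$ term.

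\paragraph{Fast Rates.}
The passage from gradient norms to small costs follows \cite{SST}. Theorem~\ref{thm:fast} adapts Follow-The-Approximate-Leader \cite{HAK}. It uses Simchowitz's observation \cite{Sim}, made for one time-invariant trajectory, that the regularizer should be built from the disturbance features.

\section{Problem Setting}\label{sec:setting}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $[n]=\{1,\dots,n\}$. States lie in $\reals^{d_x}$ and actions in $\reals^{d_u}$. We set $d=\min\{d_x,d_u\}$ and $k_+=\max\{k,1\}$.

\subsection{Basic Definitions}
Each \textbf{rollout} follows \eqref{eq:dyn} from $x^i_1=0$ and costs $J_i=\frac1T\sum_{t=1}^Tc^i_t(x^i_t,a^i_t)$. Put $\bar J=\frac1N\sum_iJ_i$, and $w^i_t=0$ for $t\le0$.

Fix a compact convex set $\U\subset\reals^{d_u}$, a memory length $L\geq1$ and a gain bound $\gamma>0$. As in the proofs of \cite{AHMS}, $U>0$ bounds the norm of the points of $\U$.

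\begin{assumption}\label{ass:sys}
For some $\delta\in(0,1]$ and $\kappa,W>0$, we always have $\|A^i_t\|\le1-\delta$, $\|B^i_t\|\le\kappa$ and $\|w^i_t\|\le W$.
\end{assumption}
We abbreviate
\[
F=\gamma LW,\qquad R=U+F,\qquad \rho=\sqrt{U^2+dF^2},\qquad\Gamma=1+\kappa/\delta .
\]
Actions of norm at most $R$ keep the state within norm $(\kappa R+W)/\delta$.

\begin{assumption}\label{ass:cost}
Each $c^i_t:\reals^{d_x}\times\reals^{d_u}\to\reals$ is convex. Its subgradients have norm at most $\ell>0$ wherever $\|x\|\le(\kappa R+W)/\delta$ and $\|a\|\le R$.
\end{assumption}

The costs of \cite{AHMS} are convex and twice differentiable, with Hessian at most $\beta I$ and partial gradients of norm at most $G\max\{\|x\|,\|a\|\}$. We call such costs \emph{$(G,\beta)$-regular}. They satisfy Assumption~\ref{ass:cost} with $\ell=\sqrt2\,G\max\{R,(\kappa R+W)/\delta\}$.

\subsection{Policy Classes}

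\paragraph{Parameters.}
Let $V$ be the space of pairs $\theta=(u,M_{1:L})$ with $u\in\reals^{d_u}$ and $M_r\in\reals^{d_u\times d_x}$. The action of $\theta$ at step $(i,t)$, and a Euclidean norm on $V$, are given by
\[
Y^i_t\theta=u+\sum_{r=1}^LM_rw^i_{t-r},\qquad|\theta|^2=\|u\|^2+LW^2\sum_{r=1}^L\|M_r\|_F^2 .
\]
By Cauchy--Schwarz, $\|Y^i_t(0,M)\|\le|(0,M)|$, and so $\|Y^i_t\theta\|\le\sqrt2|\theta|$. Call $\theta$ \emph{admissible} if $u\in\U$ and $\|M_r\|\le\gamma$ for all $r$. In that case $|\theta|\le\rho$ and $\|Y^i_t\theta\|\le R$.

\paragraph{Schedules.}
A \emph{schedule} is an array $\Theta=(\theta^i_t)_{i\in[N],t\in[T]}$ of admissible parameters. It plays $Y^i_t\theta^i_t$ at step $(i,t)$.

\begin{definition}\label{def:rank}
The class $\Pi_0$ consists of the schedules of the form $\theta^i_t=(u_t,M^i_{1:L})$. For $k\ge1$, the class $\Pi_k$ consists of the schedules of the form
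\begin{equation}\label{eq:rank}
\theta^i_t=\sum_{j=1}^k\phi_j(i)\,p_j(t)+\sum_{j=1}^k\chi_j(t)\,q_j(i),\qquad\phi_j(i),\chi_j(t)\in\reals,\quad p_j(t),q_j(i)\in V .
\end{equation}
\end{definition}
The first sum mixes $k$ shared time-varying policies with weights chosen per rollout. The second mixes $k$ policies chosen per rollout along shared time profiles. The factors need not be bounded or slowly varying. Only their sum must be admissible.

\subsection{Planning Regret With Low-Rank Schedules}
The player knows $N,T,\U$ and the constants in Assumptions~\ref{ass:sys} and~\ref{ass:cost}. After playing $a^i_t$ it observes $A^i_t$, $B^i_t$ and $x^i_{t+1}$, and hence $w^i_t$. It also observes one subgradient $(\xi^i_t,\zeta^i_t)$ of $c^i_t$ at $(x^i_t,a^i_t)$, whose norm we denote by $\lambda^i_t$. The adversary may be adaptive. We write
\[
\Reg(\Theta)=\bar J(\A)-\bar J(\Theta),
\]
where $\Theta$ is run on the realized systems, disturbances and costs. The quantity bounded in \cite[Theorem 3.1]{AHMS} is $\max_{\Theta\in\Pi_0}\Reg(\Theta)$.

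\section{Main Algorithm and Result}\label{sec:main}

The \textbf{Low-Rank Planner} (Algorithm~\ref{alg:main}) runs one learner for each rank and plays a learned average of their proposals. Define
\[
\E_0=\sqrt{\frac{U^2}N+\frac{dF^2}{\delta T}},\qquad\E_k=\rho\sqrt{\frac kN+\frac k{\delta T}}\quad(k\ge1).
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, under Assumptions~\ref{ass:sys} and~\ref{ass:cost}, Algorithm~\ref{alg:main} satisfies the following for all $k\ge0$ and all $\Theta\in\Pi_k$.
\begin{enumerate}
\item[(i)] $\Reg(\Theta)\le C\,\ell\,\Gamma\,\E_k$.
\item[(ii)] If the costs are nonnegative with $\beta$-Lipschitz gradients, then also
\[
\Reg(\Theta)\le C\Big(\Gamma\E_k\sqrt{\beta\bar J(\Theta)}+\beta\Gamma^2\E_k^2+\frac{\ell\,\Gamma\E_k}{\sqrt{\delta NT}}\Big).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\U$ be the ball of radius $U$, and suppose $N\ge dk$, $\delta T\ge4dk_+$ and $T\ge4dL$. Consider any randomized algorithm with integrable actions, even one told all systems and disturbances in advance.
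\begin{enumerate}
\item[(i)] On some oblivious instance satisfying Assumptions~\ref{ass:sys} and~\ref{ass:cost},
\[
\mathbb E\sup_{\Theta\in\Pi_k}\Reg(\Theta)\ge c\,\ell\,(\kappa/\delta)\,\E_k ,
\]
where $c>0$ is an absolute constant.
\item[(ii)] If $d_x>d_u$, then on some oblivious instance with $(G,\beta)$-regular costs the same expectation is at least $c'\delta^{-2}\E_k$. Here $c'>0$ depends only on $G,\beta,\kappa,R,W$.
\end{enumerate}
\end{theorem}

When $\kappa\ge\delta$ we have $\Gamma\le2\kappa/\delta$, so the two theorems determine the minimax regret in this range up to an absolute constant. For $(G,\beta)$-regular costs $\ell\Gamma=O(\delta^{-2})$, and the dependence on $N,T,k,d,\delta$ is again tight.\footnote{The constant $c_{\rm in}$ printed in \cite[Theorem C.1]{AHMS} scales as $\delta^{-3/2}$ and omits $d$, whereas Theorem~\ref{thm:lower}(ii) forces $\delta^{-5/2}\sqrt d$. The proof there drops a factor $\delta^{-2}$ when substituting the squared lookback, and does not distinguish spectral from Frobenius norms. Its rate in $N$ and $T$ is unaffected.} With curvature, a second algorithm improves the rate against $\Pi_0$ almost quadratically.

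\begin{theorem}\label{thm:fast}
Suppose, in addition to Assumptions~\ref{ass:sys} and~\ref{ass:cost}, that each $c^i_t(x,a)-\frac\alpha2\|a\|^2$ is convex for a known $\alpha>0$. A deterministic algorithm that solves one convex program per step satisfies, for all $\Theta\in\Pi_0$,
\[
\Reg(\Theta)\le\frac\alpha2\Big(\frac{U^2}N+\frac{dF^2}T\Big)+\frac{2\ell^2\Gamma^2}{\alpha\delta^2}\Big(\frac{d_u\log(1+N)}N+\frac{Ld_ud_x\log(1+T)}T\Big).
\]
If $\U$ is the ball of radius $U$, $\ell\ge2\alpha R$ and $N,T\ge2$, then every algorithm has expected regret $\Omega\big(\alpha U^2\frac{\log N}N+\alpha\gamma^2W^2\frac{\log T}T\big)$ against $\Pi_0$ on some such instance.
\end{theorem}

We now describe the parts of Algorithm~\ref{alg:main}.

\paragraph{Blocks and feedback.}
Cut each rollout into consecutive blocks of $m=\min\{T,\lceil1/\delta\rceil\}$ steps, the last possibly shorter. List all blocks chronologically as $\B_1,\dots,\B_Q\subset[N]\times[T]$, so that $Q\le2NT/m$. Let
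\[
v^i_{t,t}=\zeta^i_t,\qquad v^i_{s,t}=(A^i_{t-1}\cdots A^i_{s+1}B^i_s)^\top\xi^i_t\quad(s<t).
\]
After block $n$ the player can form the number $\sigma_n\geq0$ and, for $j\le n$, the linear functionals $h_{j,n}$ on $V^{N\times T}$ given by
\begin{equation}\label{eq:h}
\sigma_n^2=\frac1m\sum_{(i,t)\in\B_n}(\lambda^i_t)^2,\qquad
h_{j,n}(\Theta)=\frac1{3\Gamma m}\sum_{\substack{(i,s)\in\B_j,\ (i,t)\in\B_n\\ s\le t}}\langle v^i_{s,t},Y^i_s\theta^i_s\rangle .
\end{equation}
The second sum is empty if the two blocks lie in different rollouts.

\paragraph{Learners.}
Let $K=\min\{N,\lfloor T/m\rfloor\}$. Learner $k\in\{0,\dots,K\}$ has a convex set $\X_k$, a linear map $\Theta_k$ that sends $\X_k$ to schedules, a regularizer $\Psi_k$ and a range $\Omega_k$.

For $k=0$, the set $\X_0$ consists of the admissible $X=(u_{1:T},M^{1:N})$, and $\Theta_0(X)^i_t=(u_t,M^i)$. We take
\[
\Psi_0(X)=\frac1{2m}\sum_t\|u_t\|^2+\frac12\sum_i|(0,M^i)|^2,\qquad\Omega_0=\frac{TU^2}{2m}+\frac{NdF^2}2 .
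\]

For $k\ge1$, identify $V$ isometrically with $\reals^D$. The variable $X$ is a symmetric matrix divided into submatrices $X[\cdot,\cdot]$ of size $(1+D)\times(1+D)$, indexed by the disjoint union $[N]\sqcup[T]$. For a rollout $i$ and a time $t$, set
\[
\Theta_k(X)^i_t=p+q\qquad\text{where}\quad X[i,t]=\begin{pmatrix}*&p^\top\\q&*\end{pmatrix},\quad p,q\in\reals^D .
\]
Let $\tau=6\rho\sqrt k$. Let $\Lambda$ be diagonal, equal to $\tau$ on the rollout coordinates and to $m\tau$ on the time coordinates. We take
\begin{gather*}
\X_k=\{X\succeq0:\ \tr X[z,z]\le\tau\text{ for all }z\in[N]\sqcup[T],\ \ \Theta_k(X)\text{ is a schedule}\},\\
\Omega_k=8\tau^2(N+T/m),\qquad\Psi_k(X)=\Omega_k-8\tau^2\log\det(I+\Lambda^{-1}X).
\end{gather*}

Finally, a \emph{master} learner chooses a probability vector $\pi$ on $\{0,\dots,K\}$. Its regularizer is $\frac12\rho^2(K+1)\|\pi\|^2$ and its range is $\rho^2K$.

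\begin{algorithm}[h]
\caption{Low-Rank Planner}\label{alg:main}
\begin{algorithmic}[1]
\For{$n=1,\dots,Q$}
\State Using \eqref{eq:ftrl}, each learner $k$ computes $X^k_n$ and the master computes $\pi_n$.
\State \textbf{Rollout}: for $(i,t)\in\B_n$, play $a^i_t=Y^i_t\hat\theta^i_t$, where $\hat\theta^i_t=\sum_k\pi_{n,k}\,\Theta_k(X^k_n)^i_t$.
\State \textbf{Update}: form $\sigma_n$ and $(h_{j,n})_{j\le n}$ by \eqref{eq:h}.
\State Give learner $k$ the number $\sigma_n$ and the functionals $X\mapsto h_{j,n}(\Theta_k(X))$.
\State Give the master $\sigma_n$ and the functionals $\pi\mapsto\sum_k\pi_k\,h_{j,n}(\Theta_k(X^k_j))$.
\EndFor
\end{algorithmic}
\end{algorithm}

Each block requires $K+2$ convex programs, over matrices of order at most $(N+T)(1+D)$. This takes polynomial time when $\U$ is, for example, a ball or a polytope. It is considerably more expensive than the gradient steps of \cite{AHMS}.

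\section{Algorithm and Analysis}\label{sec:analysis}

All the learners play the same abstract game, which we analyze first.

\subsection{Online Linear Optimization With Fading Memory}

\paragraph{Setting:}
Let $\X$ be a compact convex set in a space with a seminorm $\|\cdot\|_\circ$. Let $\Psi:\X\to[0,\Omega]$ be continuous and $1$-strongly convex with respect to it. In round $n\in[Q]$ the player picks $X_n\in\X$. The adversary then reveals $\sigma_n\in[0,\ell]$ and linear functionals $(h_{j,n})_{j\le n}$ such that
\begin{equation}\label{eq:fade}
|h_{j,n}(X)|\le2^{j-n}\sigma_n\|X\|_\circ\qquad\text{for all $X$ in the space.}
\end{equation}
The player pays $\sum_{j\le n}h_{j,n}(X_j)$. With $f_n=\sum_{j\le n}h_{j,n}$, we use Follow-The-Regularized-Leader:
\begin{equation}\label{eq:ftrl}
X_n\in\arg\min_{\X}\Phi_n,\qquad\Phi_n=\sum_{j<n}f_j+\frac\Psi{\eta_n},\qquad\eta_n=\sqrt{\frac\Omega{S_n}},\qquad S_n=\ell^2+\sum_{j<n}\sigma_j^2 .
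\end{equation}

\begin{theorem}\label{thm:game}
Let $S=S_{Q+1}$. For every $X\in\X$,
\[
\sum_{j\le n\le Q}h_{j,n}(X_j-X)\le29\sqrt{\Omega S}.
\]
\end{theorem}

\begin{proof}
Let $\Delta_n=\|X_{n+1}-X_n\|_\circ$. Since $\Psi\ge0$ and $\eta_n$ is nonincreasing, strong convexity gives
\[
\Phi_{n+1}(X_{n+1})\ge\Phi_n(X_{n+1})+f_n(X_{n+1})\ge\Phi_n(X_n)+\frac{\Delta_n^2}{2\eta_n}+f_n(X_{n+1}).
\]
Sum over $n$, and use $\Phi_1\ge0$ and $\Phi_{Q+1}(X_{Q+1})\le\Phi_{Q+1}(X)$. This gives
\[
\sum_{j\le n}h_{j,n}(X_{n+1}-X)\le\sqrt{\Omega S}-\sum_r\frac{\Delta_r^2}{2\eta_r}.
\]
Next put $\bar\sigma_r=\sum_{n\ge r}2^{r-n}\sigma_n$. By \eqref{eq:fade} and the triangle inequality,
\[
\sum_{j\le n}h_{j,n}(X_j-X_{n+1})\le\sum_{j\le r\le n}2^{j-n}\sigma_n\Delta_r\le2\sum_r\bar\sigma_r\Delta_r .
\]
Adding the last two displays and maximizing over each $\Delta_r$ bounds the regret by $\sqrt{\Omega S}+2\sum_r\eta_r\bar\sigma_r^2$.

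By Cauchy--Schwarz, $\bar\sigma_r^2\le2\sum_{n\ge r}2^{r-n}\sigma_n^2$. For $n\ge r$ we have $S_{n+1}\le(n-r+2)S_r$, so $\eta_r\le\sqrt{n-r+2}\,\eta_{n+1}$. Also $\sum_{s\ge0}2^{-s}\sqrt{s+2}\le\sqrt{12}<3.5$. Therefore
\[
2\sum_r\eta_r\bar\sigma_r^2\le14\sqrt\Omega\sum_n\frac{S_{n+1}-S_n}{\sqrt{S_{n+1}}}\le28\sqrt{\Omega S}.\qedhere
\]
\end{proof}

\subsection{Proof Sketch for Theorem \ref{thm:main}}
By convexity, the regret is at most a linear function of the differences between the player's actions and the comparator's. By stability, the effect of one block on a later one decays geometrically. This places us in the game above, with no truncated state and hence no need for smoothness.

The class $\Pi_k$ is in general not convex, but a duality argument shows that it lies in $\Theta_k(\X_k)$. The log-determinant is strongly convex with respect to the entries in any one block. Weighting the time coordinates by $m$ reduces its range to $N+T/m$, at the cost of only a constant factor in that strong convexity. Theorem~\ref{thm:game} then gives a rate proportional to $\sqrt{m\Omega_k/(NT)}=O(\E_k)$. Appendix~\ref{app:main} gives the full proof.

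\section{Conclusion}
The rate $1/\sqrt N+1/\sqrt T$ is optimal for planning regret. It is attainable against a much richer benchmark, with each rank $k$ costing a factor of order $\sqrt k$. Appendix~\ref{app:partial} extends the upper bounds to partial observation. Our results are theoretical and concern linear systems with a revealed model. We do not know whether the rank-$k$ rate can be attained at the cost of a gradient step, or whether Theorem~\ref{thm:fast} has a polynomial-time analogue for $\Pi_k$.

\appendix

\section{Comparison of Policy Classes}

\paragraph{Rank one.}
Taking $\phi_1=\chi_1=1$ in \eqref{eq:rank} gives all schedules $p(t)+q(i)$. These include $\Pi_0$, and also allow a shared time-varying feedback law. The gap in cost between $\Pi_0$ and $\Pi_1$ need not vanish. Take $N$ even, $\U=[-U,U]$, no disturbances, and costs $(a-(-1)^iU)^2$. Every schedule in $\Pi_0$ costs at least $U^2$, while one in $\Pi_1$ costs zero.

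\paragraph{Libraries of plans.}
Fix any $k$ plans in $\U^T$. Let each rollout use its own convex combination of them, together with its own disturbance-action policy. The result lies in $\Pi_k$, however often the combination changes.

\paragraph{The clairvoyant controller.}
This controller minimizes each $J_i$ over all action sequences, with advance knowledge of the costs and disturbances.

\begin{corollary}\label{cor:clair}
Under Assumptions~\ref{ass:sys} and~\ref{ass:cost}, suppose all rollouts share the system $(A_t,B_t)_{t\le T}$ and
\[
c^i_t(x,a)=(x-r^i_t)^\top P_t(x-r^i_t)+a^\top P'_ta,\qquad P_t\succeq0,\quad P'_t\succ0 .
\]
Suppose the $N$ vectors $(w^i_{1:T},r^i_{1:T})$ lie in an unknown subspace of dimension $k\ge1$, and the clairvoyant actions lie in $\U$. Then the average cost of Algorithm~\ref{alg:main} exceeds the clairvoyant cost by at most $C\ell\Gamma\E_k$.
\end{corollary}
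\begin{proof}
The cost $J_i$ is a quadratic form in $(a^i_{1:T},w^i_{1:T},r^i_{1:T})$. The form does not depend on $i$ and is positive definite in the actions. Its minimizer is therefore a fixed linear function of $(w^i_{1:T},r^i_{1:T})$. So the clairvoyant action sequences span at most $k$ dimensions. Used as plans with zero feedback, they form a schedule in $\Pi_k$.
\end{proof}
For example, the phase-shifted sinusoids $w^i_t=\sin(\omega t+\varphi_i)\,\bar w$ with $r^i_t=0$ have $k=2$.

\section{Proof of the Main Theorem}\label{app:main}

\subsection{Requisite Definitions}
Let $\psi_0=1$ and $\psi_r=\kappa(1-\delta)^{r-1}$ for $r\ge1$. Then $\sum_r\psi_r=\Gamma$ and $\|v^i_{s,t}\|\le\psi_{t-s}\lambda^i_t$. For $\Theta\in V^{N\times T}$ define the block norm
\[
\|\Theta\|_\square^2=\max_{n\in[Q]}\frac1m\sum_{(i,t)\in\B_n}|\theta^i_t|^2 .
\]
Schedules have block norm at most $\rho$. The played array $\hat\Theta=(\hat\theta^i_t)$ is a schedule, because the admissible set is convex. Hence $\lambda^i_t\le\ell$ and $\sigma_n\le\ell$. We use three lemmas, proved in the following subsections.

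\begin{lemma}\label{lem:lin}
Suppose each $c^i_t(x,a)-\frac\alpha2\|a\|^2$ is convex, where $\alpha\ge0$. For any player and any schedule $\Theta$,
\begin{equation}\label{eq:lin}
NT\,\Reg(\Theta)\le\sum_i\sum_{s\le t}\langle v^i_{s,t},a^i_s-Y^i_s\theta^i_s\rangle-\frac\alpha2\sum_{i,t}\|a^i_t-Y^i_t\theta^i_t\|^2 .
\end{equation}
Moreover, the functionals \eqref{eq:h} satisfy $|h_{j,n}(\Theta)|\le2^{j-n}\sigma_n\|\Theta\|_\square$ on $V^{N\times T}$.
\end{lemma}

\begin{lemma}\label{lem:factor}
For every $k\ge0$, we have $\Pi_k\subseteq\Theta_k(\X_k)$.
\end{lemma}

\begin{lemma}\label{lem:sc}
For every $k\ge0$, the function $\Psi_k$ maps $\X_k$ into $[0,\Omega_k]$ and is $1$-strongly convex there with respect to the seminorm $\|\Theta_k(\cdot)\|_\square$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $\Theta\in\Pi_k$ and let $Z=\sum_{j\le n}h_{j,n}(\hat\Theta-\Theta)$. By \eqref{eq:lin} with $\alpha=0$,
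\[
\Reg(\Theta)\le\frac{3\Gamma m}{NT}\,Z .
\]
Suppose first that $k\le K$. By Lemma~\ref{lem:factor}, $\Theta=\Theta_k(X)$ for some $X\in\X_k$. The functional $h_{j,n}$ reads only the entries in block $j$, so
\[
Z=\underbrace{\sum_{j\le n}\Big(\sum_{k'=0}^K\pi_{j,k'}h_{j,n}(\Theta_{k'}(X^{k'}_j))-h_{j,n}(\Theta_k(X^k_j))\Big)}_{\text{Master Regret}}+\underbrace{\sum_{j\le n}h_{j,n}\big(\Theta_k(X^k_j-X)\big)}_{\text{Learner Regret}} .
\]

\paragraph{Master Regret:}
By Lemma~\ref{lem:lin}, the master's functionals are bounded in absolute value by $2^{j-n}\sigma_n\rho\|\pi\|_1$. They therefore satisfy \eqref{eq:fade} for the norm $\rho\sqrt{K+1}\,\|\pi\|$. The master's regularizer is $1$-strongly convex in this norm. Since $K\ge1$, it is at most $\rho^2K$, and
\[
\rho^2K\le U^2T/m+dF^2N=2\Omega_0 .
\]
Theorem~\ref{thm:game} bounds the master regret by $29\sqrt{2\Omega_0S}$.

\paragraph{Learner Regret:}
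Lemmas~\ref{lem:lin} and~\ref{lem:sc} verify the hypotheses of Theorem~\ref{thm:game}, which bounds this term by $29\sqrt{\Omega_kS}$. Thus
\begin{equation}\label{eq:Z}
Z\le29\big(\sqrt{2\Omega_0}+\sqrt{\Omega_k}\big)\sqrt S .
\end{equation}
If $k>K$, then $k\ge\min\{N,T/m\}$, so $\Omega_k=288k\rho^2(N+T/m)\ge288\rho^2NT/m\ge\rho^2Q$. Lemma~\ref{lem:lin} directly gives $Z\le4\rho\sum_n\sigma_n\le4\rho\sqrt{QS}$. Hence \eqref{eq:Z} holds for every $k$.

\paragraph{Combining the bounds:}
Since $m\le2/\delta$, we have $m\Omega_0/(NT)\le\E_0^2\le\E_k^2$ and $m\Omega_k/(NT)\le576\,\E_k^2$. Let $\bar\lambda^2=\frac1{NT}\sum_{i,t}(\lambda^i_t)^2$, so that $mS/(NT)=\bar\lambda^2+m\ell^2/(NT)$. Using $87(24+\sqrt2)<2300$, we obtain
\begin{equation}\label{eq:adaptive}
\Reg(\Theta)\le b\sqrt{\bar\lambda^2+\frac{m\ell^2}{NT}},\qquad b=2300\,\Gamma\E_k .
\end{equation}
Part (i) follows from $\bar\lambda\le\ell$ and $m\le T$.

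For (ii), a nonnegative function with $\beta$-Lipschitz gradient satisfies $\|\nabla c\|^2\le2\beta c$. So $\bar\lambda^2\le2\beta(\bar J(\Theta)+\Reg(\Theta))$. We may assume $\Reg(\Theta)\ge0$. Then $b\sqrt{2\beta\,\Reg(\Theta)}\le\frac12\Reg(\Theta)+\beta b^2$, and \eqref{eq:adaptive} yields
\[
\Reg(\Theta)\le2b\sqrt{2\beta\bar J(\Theta)}+2\beta b^2+2b\ell\sqrt{2/(\delta NT)}.\qedhere
\]
\end{proof}

Exact minimization in \eqref{eq:ftrl} is not needed. Theorem~\ref{thm:game} holds for every sequence of functionals, so errors do not compound. Feasible points within $\varepsilon$ of the minimizers, in the respective seminorms, add $O(\ell\Gamma\varepsilon)$ to the regret. By strong convexity, an objective error of $\varepsilon^2/(2\eta_n)$ suffices.

\subsection{Proof of Lemma \ref{lem:lin}}
Fix a rollout, and let $x^*_t,a^*_t$ be the states and actions of $\Theta$. By convexity,
\[
c_t(x_t,a_t)-c_t(x^*_t,a^*_t)\le\langle\xi_t,x_t-x^*_t\rangle+\langle\zeta_t,a_t-a^*_t\rangle-\tfrac\alpha2\|a_t-a^*_t\|^2 .
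\]
Both trajectories see the same disturbances, so $x_t-x^*_t=\sum_{s<t}A_{t-1}\cdots A_{s+1}B_s(a_s-a^*_s)$. Substituting and summing gives \eqref{eq:lin}.

Now let blocks $j\le n$ lie in one rollout. Consider the matrix with entries $\psi_{t-s}$, for times $s$ in block $j$ and $t$ in block $n$, and with entry zero when $t<s$. Its row and column sums are at most $\Gamma$. If $j<n$, then $m\ge1/\delta$ and $t-s>(n-j-1)m$, so these sums are at most
\[
\frac\kappa\delta(1-\delta)^{(n-j-1)m}\le\Gamma e^{-(n-j-1)} .
\]
In both cases the spectral norm of the matrix is at most $2\Gamma\,2^{j-n}$. Hence
\[
3\Gamma m\,|h_{j,n}(\Theta)|\le\sum_{s\le t}\psi_{t-s}\lambda_t\sqrt2\,|\theta_s|\le2\Gamma\,2^{j-n}\cdot\sqrt m\,\sigma_n\cdot\sqrt{2m}\,\|\Theta\|_\square ,
\]
and $2\sqrt2<3$.\qed

\subsection{Proof of Lemma \ref{lem:factor}}
The case $k=0$ holds by definition. Let $k\ge1$ and $\Theta\in\Pi_k$, and consider the convex set $\mathcal C=\{X\succeq0:\Theta_k(X)=\Theta\}$. Following the usual duality between factorization norms and weighted trace norms, we first bound the diagonal traces on average and then uniformly.

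\paragraph{On average.}
Let $\mu$ and $\nu$ be probability vectors of full support on $[N]$ and $[T]$. We claim that some $X\in\mathcal C$ satisfies
\begin{equation}\label{eq:avg}
\sum_i\mu_i\tr X[i,i]=\sum_t\nu_t\tr X[t,t]\le\rho\sqrt{2k}.
\end{equation}
By changing bases in \eqref{eq:rank}, and dropping terms if necessary, we may take the $\phi_j$ orthonormal in $L^2(\mu)$ and the $\chi_j$ orthonormal in $L^2(\nu)$. Next, subtract from each $q_j$ its coordinatewise $L^2(\mu)$-projection onto the span of the $\phi_{j'}$. Each removed term has the form $\phi_{j'}(i)\chi_j(t)v$ with $v\in V$, and can be absorbed into $p_{j'}(t)$.

The at most $2k$ terms of \eqref{eq:rank} are now pairwise orthogonal in $L^2(\mu\times\nu;V)$. Their squared norms sum to $\sum_{i,t}\mu_i\nu_t|\theta^i_t|^2\le\rho^2$. So their norms sum to at most $\rho\sqrt{2k}$.

To each nonzero term attach vectors $y_i,z_t\in\reals^{1+D}$. For $\phi_jp_j$ take $y_i=(\phi_j(i),0)$ and $z_t=(0,p_j(t))$. For $\chi_jq_j$ take $y_i=(0,q_j(i))$ and $z_t=(\chi_j(t),0)$. Rescale the $y_i$ and the $z_t$ by reciprocal constants so that $\sum_i\mu_i\|y_i\|^2$ and $\sum_t\nu_t\|z_t\|^2$ both equal the norm of the term. Let $g$ be the concatenation of all the $y_i$ and $z_t$. Then $\Theta_k(gg^\top)$ is exactly that term. The sum of the matrices $gg^\top$ lies in $\mathcal C$ and satisfies \eqref{eq:avg}.

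\paragraph{Uniformly.}
Suppose no $X\in\mathcal C$ has all diagonal traces below $\tau$. The vectors $(\tr X[z,z])_z$ with $X\in\mathcal C$ then form a nonempty convex set disjoint from $(-\infty,\tau)^{N+T}$. By separation, there is a probability vector $\omega$ on $[N]\sqcup[T]$ with
\[
\sum_z\omega_z\tr X[z,z]\ge\tau\qquad\text{for all }X\in\mathcal C .
\]
Choose $\mu,\nu$ of full support with $2\mu_i\ge\omega_i$ and $2\nu_t\ge\omega_t$. For the matrix in \eqref{eq:avg}, the left side is at most $4\rho\sqrt{2k}<\tau$. This contradiction shows that $\mathcal C$ meets $\X_k$.\qed

\subsection{Proof of Lemma \ref{lem:sc}}
For $k=0$ the range is immediate. Strong convexity holds because $\Psi_0$ is a quadratic form with $\|\Theta_0(X)\|_\square^2\le2\Psi_0(X)$ for all $X$.

Let $k\ge1$ and $X\in\X_k$. The range follows from
\[
0\le\log\det(I+\Lambda^{-1}X)\le\tr(\Lambda^{-1}X)\le N+T/m .
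\]
Put $P=\Lambda+X$. The second derivative of $\Psi_k$ at $X$ in a symmetric direction $\Delta$ is $8\tau^2\|\tilde\Delta\|_F^2$, where $\tilde\Delta=P^{-1/2}\Delta P^{-1/2}$.

Fix a block $\B_n$ in rollout $i$. Let $E_1$ be the coordinate embedding for the index $i$, and $E_2$ the embedding for all the times in $\B_n$. The norm of a positive semidefinite matrix is at most its trace, so
\[
\|E_1^\top PE_1\|\le2\tau,\qquad\|E_2^\top PE_2\|\le2m\tau .
\]
Since $E_1^\top\Delta E_2=(E_1^\top P^{1/2})\tilde\Delta(P^{1/2}E_2)$, we get $\|E_1^\top\Delta E_2\|_F^2\le4m\tau^2\|\tilde\Delta\|_F^2$. Finally $|\Theta_k(\Delta)^i_t|^2\le2\|\Delta[i,t]\|_F^2$, and so
\[
\frac1m\sum_{(i,t)\in\B_n}|\Theta_k(\Delta)^i_t|^2\le\frac2m\|E_1^\top\Delta E_2\|_F^2\le8\tau^2\|\tilde\Delta\|_F^2 .
\]
Maximizing over $n$ proves the claim.\qed

\section{Proof of the Lower Bound}

We prove Theorem~\ref{thm:lower} with random instances. Averaging then gives a fixed instance for each algorithm.

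\subsection{Linear Costs}
Let $H=\lceil1/(4\delta)\rceil$. Then $H\le1/\delta$, and $(1-\delta)^r\ge1-\delta r\ge\frac12$ for $0\le r\le2H-2$.

\paragraph{The instance.}
In every rollout take $d$ consecutive \emph{segments} of length $\lfloor T/d\rfloor$. A segment begins with $L$ idle steps, followed by as many \emph{cells} of $2H$ steps as fit. All remaining steps are idle. We have $\lfloor T/d\rfloor-L\ge T/(2d)$ and $T/(4dH)\ge k_+$. So each segment has at least $k_+$ cells, and the number $n$ of cell \emph{positions} in a rollout satisfies
\[
T/(8H)\le n\le2\delta T .
\]
Each segment of each rollout is assigned a \emph{direction} $j\in[d]$, and the disturbance equals $We_j$ throughout it. Outside the segments the disturbance is zero. Idle steps have $A=B=0$ and zero cost.

Within a cell, $A=(1-\delta)I$, except that $A=0$ at the last step. In the first $H$ steps the cost is zero and $B=\kappa I_d$, padded with zeros. In the last $H$ steps $B=0$ and the cost is $\ell\epsilon\langle e_j,x\rangle$. Here $\epsilon$ is a uniform sign, drawn independently for each cell.

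The state at the start of a cell is deterministic. Numbering the steps within the cell, its total cost is therefore
\[
\epsilon\Big(\omega_0+\sum_{s=1}^H\omega_s\langle e_j,a_s\rangle\Big),\qquad\omega_s=\ell\kappa\sum_{t=H+1}^{2H}(1-\delta)^{t-s-1}\ge\frac{\ell\kappa H}2\quad(s\in[H]),
\]
with $\omega_0$ deterministic. The actions $a_1,\dots,a_H$ are chosen before $\epsilon$ is revealed. Hence every algorithm has expected cost zero.

\paragraph{The comparator.}
Suppose the $Nn$ cells are partitioned into $g$ \emph{groups}, each of size at least $Nn/(2g)$. Suppose also that, for every assignment of signs to groups, some schedule in $\Pi_k$ has $\langle e_j,a_s\rangle$ equal to $b$ times the sign of the group throughout each cell. Give each group the sign opposite to the sum of its $\epsilon$'s. A sum of $r$ independent uniform signs has expected absolute value at least $\sqrt{r/2}$ \cite{Sza}. So the expected regret is at least
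\begin{equation}\label{eq:lb}
\frac1{NT}\cdot\frac{b\ell\kappa H^2}2\cdot\frac{\sqrt{gNn}}2\ \ge\ \frac{\ell\kappa}{128\,\delta}\cdot b\sqrt{\frac g{Nn}} .
\end{equation}
We use four partitions, the last two only when $k\ge1$. Every split below is as even as possible, which gives the required group sizes.
\begin{enumerate}
\item[(a)] All directions are $1$. Split the rollouts among $k_+$ labels. A group consists of the cells that share a label and a position. Here $g=k_+n$ and $b=U$.
\item[(b)] Segment $j$ has direction $j$. Split the positions of each segment among $k_+$ labels. A group shares a rollout, a direction and a label. Here $g=Ndk_+$ and $b=F$.
\item[(c)] All directions are $1$. Split the positions among $k$ labels. A group shares a rollout and a label. Here $g=Nk$ and $b=U$.
\item[(d)] Split the rollouts among the $dk$ pairs of a direction and a label. A group shares such a pair and a position. Here $g=dkn$ and $b=F$.
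\end{enumerate}
In (a) and (c) the schedule uses $u=\pm Ue_1$ and no feedback. In (b) and (d) it uses $u=0$ and
\[
M_1=\dots=M_L=\gamma\operatorname{diag}(s_1,\dots,s_d),
\]
padded with zeros. Here $s_j$ is the sign of the group with direction $j$, the current label, and the current rollout in (b) or the current position in (d). Inside a cell of direction $j$, the last $L$ disturbances all equal $We_j$, so the action is $Fs_je_j$. Idle steps reuse the parameter of the first position.

In (a) and (d) the parameter depends on the rollout only through its label. In (b) and (c) it depends on time only through its label. So the schedule lies in $\Pi_k$ for $k\ge1$. For $k=0$, (a) gives one shared plan and (b) gives one feedback policy per rollout, and both lie in $\Pi_0$.

The four values of $b\sqrt{g/(Nn)}$ are at least
\[
U\sqrt{\frac{k_+}N},\qquad F\sqrt{\frac{dk_+}{2\delta T}},\qquad U\sqrt{\frac k{2\delta T}},\qquad F\sqrt{\frac{dk}N}.
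\]
The largest is at least $\E_k/\sqrt6$. With \eqref{eq:lb}, this proves part (i).

\subsection{Regular Costs}
If $d_x>d_u$, the construction leaves a state coordinate unused; call its basis vector $e_0$. Change the disturbance to $\frac W2(e_j+e_0)$, which at most halves $b$. Put
\[
z_0=\frac W{32\delta},\qquad\varsigma=\frac W{32(\kappa R+W)},\qquad\beta_0=\tfrac12\min\{G,\beta\}.
\]
Let $\varphi$ be the even function with $\varphi(0)=0$ and $\varphi''(z)=\max\{0,1-|z|/z_0\}$. It is convex and nonnegative, satisfies $|\varphi'(z)|\le|z|$, and is affine with slope $z_0/2$ on $[z_0,\infty)$. Replace each nonzero cost by
\[
\beta_0\,\varphi\big(\langle e_0+\varsigma\epsilon e_j,x\rangle\big).
\]
This cost is $(G,\beta)$-regular, because $\|e_0+\varsigma\epsilon e_j\|^2\le2$.

The coordinate $\langle e_0,x\rangle$ does not depend on the actions. In the second half of a cell it is at least $WH/4\ge2z_0$. Every schedule has $\varsigma|\langle e_j,x\rangle|\le z_0$, so it stays in the affine region of $\varphi$. The algorithm pays at least the extension of this affine function, by convexity. The regret is therefore at least the regret for the linear costs with $\ell$ replaced by $\beta_0\varsigma z_0/2$. This number is $1/\delta$ times a function of $G,\beta,\kappa,R,W$, which proves part (ii).\qed

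\section{Strongly Convex Costs}

We prove Theorem~\ref{thm:fast}.

\paragraph{Upper bound.}
Number the steps chronologically as $n=1,\dots,NT$, and set $v_{s,n}=0$ for steps in different rollouts. For $X=(u_{1:T},M^{1:N})$ let $Y_nX$ be its action at step $n$. Work in orthonormal coordinates for $|X|^2=\sum_t\|u_t\|^2+\sum_i|(0,M^i)|^2$, which is at most $TU^2+NdF^2$ on $\X_0$. Put $f_n(X)=\sum_{s\le n}\langle v_{s,n},Y_sX\rangle$. The algorithm plays $a_n=Y_nX_n$, where $X_n$ minimizes over $\X_0$ the function
\[
\Phi_n(X)=\frac\alpha2|X|^2+\sum_{j<n}\Big(f_j(X)+\frac\alpha2\|Y_jX-a_j\|^2\Big).
\]
Its Hessian is $\alpha\Sigma_n$, where $\Sigma_n=I+\sum_{j<n}Y_j^\top Y_j$. Let $\Delta_n=\|\Sigma_{n+1}^{1/2}(X_{n+1}-X_n)\|$. The optimality of $X_n$ and the identity $a_n=Y_nX_n$ give
\[
\Phi_{n+1}(X_{n+1})\ge\Phi_n(X_n)+f_n(X_{n+1})+\tfrac\alpha2\Delta_n^2 .
\]
Sum over $n$, use $\Phi_1\geq0$ and $\Phi_{NT+1}(X_{NT+1})\le\Phi_{NT+1}(X)$, and apply \eqref{eq:lin}. For every $X\in\X_0$ we get
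\[
NT\,\Reg(\Theta_0(X))\le\frac\alpha2|X|^2-\frac\alpha2\|\Delta\|^2+\sum_{s\le n}\langle v_{s,n},Y_s(X_s-X_{n+1})\rangle .
\]
Let $z_s=\|Y_s\Sigma_{s+1}^{-1/2}\|$. For $j\ge s$ we have $\Sigma_{j+1}\succeq\Sigma_{s+1}$, so $\|Y_s(X_j-X_{j+1})\|\le z_s\Delta_j$. Applying Cauchy--Schwarz for each fixed pair of offsets $(n-s,j-s)$ bounds the last sum by
\[
\ell\sum_{s\le j\le n}\psi_{n-s}z_s\Delta_j\le\ell\sum_{r\ge0}(r+1)\psi_r\,\|z\|\|\Delta\|\le\frac{2\ell\Gamma}\delta\|z\|\|\Delta\| .
\]
Maximizing over $\|\Delta\|$ gives $NT\,\Reg\le\frac\alpha2|X|^2+2\ell^2\Gamma^2\|z\|^2/(\alpha\delta^2)$. Next,
\[
z_s^2\le\tr\big(\Sigma_{s+1}^{-1}(\Sigma_{s+1}-\Sigma_s)\big)\le\log\det\Sigma_{s+1}-\log\det\Sigma_s ,
\]
so $\|z\|^2\le\log\det\Sigma_{NT+1}$. The diagonal of $\Sigma_{NT+1}$ is at most $1+N$ on the $Td_u$ plan coordinates, and at most $1+T$ on the $NLd_ud_x$ feedback coordinates. Hadamard's inequality completes the bound.

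\paragraph{Lower bound.}
Take $A=B=0$, $w=We_1$ and costs $\frac\alpha2\|a-b\epsilon e_1\|^2$ with $b\le R$. Their gradients have norm at most $2\alpha R$ on the relevant set. At each step $\epsilon\in\{0,1\}$ is a fresh Bernoulli variable. Its mean $p$ is shared within a group of steps, and is drawn uniformly from $[0,1]$, independently across groups.

After $r$ observations from a group, the expected posterior variance of $p$ is $1/(6(r+2))$. At the next step of that group, any algorithm therefore pays in expectation at least $\alpha b^2/(12(r+2))$ more than the action $bpe_1$.

First group the steps by time, with $b=U$. The plan $u_t=Up_te_1$ plays these actions, and summing gives regret $\Omega(\alpha U^2\log N/N)$. Next group the steps with $t\ge2$ by rollout, with $b=\gamma W$, and set $\epsilon=0$ at $t=1$. The feedback $M^i_1=\gamma p_ie_1e_1^\top$ plays these actions, giving $\Omega(\alpha\gamma^2W^2\log T/T)$. The larger of the two bounds proves the claim.\qed

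\section{Adaptation to Partial Observation}\label{app:partial}

Suppose the player sees only $y_t=C_tx_t+o_t$, where $C_t$ is known, $\|C_t\|\le1$, and $o_t$ is bounded adversarial noise. Let the cost be a function of $(y_t,a_t)$. Following \cite{SSH}, the player can compute the output that zero actions would have produced,
\[
y^{\rm nat}_t=y_t-\sum_{s<t}C_tA_{t-1}\cdots A_{s+1}B_sa_s .
\]
Replace $w_{t-r}$ by $y^{\rm nat}_{t+1-r}$ in the definition of $Y_t$, and $\xi_t$ by $C_t^\top\xi_t$ in the definition of $v_{s,t}$. Let $W$ bound $\|y^{\rm nat}_t\|$, and let $d_x$ denote the output dimension. Then $\|y_t\|\le(\kappa R+W)/\delta$ under every schedule.

Since $y^{\rm nat}_t$ does not depend on the actions,
\[
y_t-y^*_t=\sum_{s<t}C_tA_{t-1}\cdots A_{s+1}B_s(a_s-a^*_s).
\]
Lemma~\ref{lem:lin} therefore holds with the same proof, and $\|v_{s,t}\|\le\psi_{t-s}\lambda_t$ as before. The upper bounds use the dynamics only through these facts. Hence Theorem~\ref{thm:main} and the upper bound of Theorem~\ref{thm:fast} hold unchanged against schedules of these output-feedback policies.

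\end{document}
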